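\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\expect}{\mathbb{E}}
\DeclareMathOperator{\proba}{\mathbb{P}}
\newcommand{\DKL}[2]{\mathrm{D}_{\mathrm{KL}}\left( #1 \,\Vert\, #2 \right)}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\naturals}{\mathbb{N}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\uniform}{\mathrm{Unif}}
\newcommand{\identity}{\mathrm{I}}

\title{A Short Proof of Distribution Matching in\\ Noise-Injected Deep InfoMax via a Single Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
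\maketitle

\begin{abstract}
    Noise-injected Deep InfoMax trains an encoder by maximizing the mutual information between a noisy embedding of a sample and an embedding of its augmentation.
    The main theorem of \citet{butakov2025} gives a sharp upper bound on this objective, shows that the maximizers are exactly the weakly invariant encoders with standard Gaussian output, and bounds the divergence of the embeddings from the Gaussian.
    The original proof rests on seven auxiliary statements.
    We derive all three claims from one short lemma, which is Gibbs' inequality for two explicit densities.
    At the optimum these densities coincide, and both normality and invariance are obtained by integrating that one identity.
    The proof uses no entropies, covariance matrices, conditional mutual information or conditional characteristic functions.
    It needs weaker assumptions than the original and also covers uniform distribution matching.
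\end{abstract}

\section{Introduction}

Learned representations are easier to sample from and to analyze when their distribution is known in advance.
The task of making an encoder produce a prescribed distribution is called distribution matching (DM).
In Deep InfoMax (DIM), a method of self-supervised representation learning (SSRL), this task was at first assigned to a separate adversarial loss~\citep{hjelm2019}.
\citet{butakov2025} found that it is enough to normalize the embeddings and add independent noise to them.
Their main result, the Gaussian distribution matching theorem (Theorem~3.4 there), says that the resulting objective reaches its upper bound exactly when the embeddings are Gaussian and weakly invariant to the augmentation.

The upper bound alone is classical: it combines the capacity of the Gaussian channel~\citep{shannon1948} with the data processing inequality, see~\citet{calmon2018}.
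Most of the work lies in the equality case.
The only proof of the whole theorem that we know of is the original one.
It splits the objective into two entropies and a conditional mutual information, and then examines three sources of slack in turn: non-normality, correlation between coordinates, and lack of invariance.
Each of them calls for a different tool.

We avoid this splitting.
The entire gap between the objective and its bound is the Kullback-Leibler divergence between two explicit functions of the data and of the noisy embedding.
The gap vanishes when the functions are equal.
Averaging this equality over the data gives normality, and taking its first moment in the other variable gives invariance.
This note contributes:
\begin{enumerate}
    \item A one-page, self-contained proof of all three claims of the Gaussian DM theorem, under weaker assumptions.
    \item A proof of the uniform DM theorem from the same lemma.
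\end{enumerate}

Section~\ref{section:background} fixes the notation and recalls two elementary facts.
Section~\ref{section:method} states the lemma and the theorems.
Section~\ref{section:other} compares the argument with earlier ones and credits the ideas it borrows, and Section~\ref{section:discussion} concludes.
The main theorem is proved in Appendix~\ref{appendix:proofs}, and its uniform counterpart in Appendix~\ref{appendix:uniform}.

\section{Background}
\label{section:background}

We first list the standard facts on which the proof depends, and then describe the objective.

\subsection{Preliminaries}
\label{subsection:preliminaries}

Random vectors are defined on a probability space $(\Omega, \mathcal{F}, \proba)$, functions are measurable, and logarithms are natural.
For probability densities $a$ and $b$ with respect to a measure $\nu$, put
\[
    \DKL{a}{b} = \int a \log \frac{a}{b} \, d\nu,
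\]
where the integrand is $0$ if $a = 0$, and $+\infty$ if $a > 0 = b$.
We also write distributions or random vectors in place of their densities.
The mutual information $I(V;Y)$ is the divergence of the joint distribution from the product of the marginals.
If $Y$ has density $p(y)$ and conditional density $p(y \mid V)$, this reads
\[
    I(V;Y) = \expect \log \frac{p(Y \mid V)}{p(Y)}.
\]

The first fact we need is \emph{Gibbs' inequality}: $\DKL{a}{b} \geq 0$, with equality if and only if $a = b$ almost everywhere.
It follows by integrating the pointwise bound $a \log (a/b) \geq a - b$, which is strict unless $a = b$.
The same bound shows that the integrand has an integrable negative part.
Hence divergences, finite or not, may be added under one expectation sign.

The second fact is that a distribution on $\reals^d$ is determined by its characteristic function \citep[Section~29]{billingsley1995}.

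\subsection{Noise-injected Deep InfoMax}
\label{subsection:dim}

Let $X$ be a random data vector, $X'$ its augmentation, and $f$ an encoder with values in $\reals^d$.
The noise $Z$ is independent of $(X, X')$, and has zero mean and a bounded density $\phi$ on $\reals^d$.
We abbreviate
\[
    U = f(X), \qquad V = f(X'), \qquad Y = U + Z,
\]
so that the objective is $I(V;Y)$.
By independence, the conditional density of $Y$ given $(U,V)$ is $\phi(y - U)$.
Its density given $V$ alone and its unconditional density are therefore
\[
    p(y \mid V) = \int \phi(y - u) \, \proba(U \in du \mid V),
    \qquad
    p(y) = \expect \phi(y - U) = \expect p(y \mid V).
\]
These exist whether or not $U$ and $V$ have densities.

\begin{definition}[\citealp{butakov2025}]
    The encoder $f$ is \emph{weakly invariant} if some function $g$ satisfies both $g(V) = U$ and $g(U) = U$ almost surely.
\end{definition}

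\section{Distribution matching via a single divergence}
\label{section:method}

Suppose we want the noisy embedding $Y$ to have density $q$.
Consider two functions of $(\omega, y) \in \Omega \times \reals^d$:
\begin{equation}
    \label{eq:two_densities}
    a = \phi(y - U),
    \qquad
    b = q(y) \, \frac{p(y \mid V)}{p(y)},
\end{equation}
where the fraction is read as $1$ if $p(y) = 0$.
The function $a$ describes how $Y$ is actually generated.
The function $b$ is built to have the two properties we are after: its average over $\Omega$ is $q(y)$, and it depends on the data only through $V$.
Gibbs' inequality for this pair gives the following.

\begin{lemma}
    \label{lemma:main}
    Let $q$ be a probability density on $\reals^d$ with $q(Y) > 0$ almost surely. Then
    \begin{equation}
        \label{eq:main}
        I(V;Y) \leq \expect \log \frac{\phi(Z)}{q(Y)}.
    \end{equation}
    When the right-hand side is finite, equality holds if and only if $p = q$ almost everywhere and $U = g(V)$ almost surely for some function $g$.
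\end{lemma}

To obtain a DM theorem, one chooses $q$ so that the normalization of the encoder fixes the right-hand side of~\eqref{eq:main}.
The accompanying divergence bound comes from the choice $q = p$.

\subsection{Gaussian distribution matching}

For isotropic Gaussian $\phi$ and $q$, the right-hand side of~\eqref{eq:main} depends on the encoder only through $\expect \|f(X)\|^2$.
This leads to the main theorem.

\begin{theorem}[Gaussian distribution matching]
    \label{theorem:Gaussian}
    Suppose that $Z \sim \normal(0, \sigma^2 \identity)$ with $\sigma > 0$, that $\expect \|f(X)\|^2 = d$, and that $\proba(X' = X \mid X) > 0$ almost surely. Then
    \begin{equation}
        \label{eq:Gaussian_bound}
        I(f(X'); f(X) + Z) \leq \frac{d}{2} \log \left( 1 + \frac{1}{\sigma^2} \right),
    \end{equation}
    and the two sides are equal if and only if $f(X) \sim \normal(0, \identity)$ and $f$ is weakly invariant.
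    In addition,
    \begin{equation}
        \label{eq:Gaussian_divergence}
        \DKL{f(X)}{\normal(0, \identity)} \leq I(Z; f(X) + Z) - I(f(X'); f(X) + Z) - d \log \sigma.
    \end{equation}
\end{theorem}

\begin{remark}
    Theorem~3.4 of \citet{butakov2025} has the same conclusions.
    It assumes that the coordinates of $f(X)$ have zero mean and unit variance, that $\proba(X' = X \mid X) \geq \alpha$ for a constant $\alpha > 0$, and that the random vectors are absolutely continuous.
    The first two assumptions imply ours, and the third is not needed.
\end{remark}

\subsection{Uniform distribution matching}

For uniform $\phi$ and $q$, the ratio in~\eqref{eq:main} is constant, so only the range of the encoder has to be restricted.

\begin{theorem}[Uniform distribution matching]
    \label{theorem:uniform}
    Suppose that $Z \sim \uniform([-\varepsilon, \varepsilon]^d)$ with $\varepsilon > 0$, and that $f(X) \in [0,1]^d$ almost surely.
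    Suppose also that $f(X')$ has a density, or that $\proba(X' = X \mid X) > 0$ almost surely. Then
    \begin{equation}
        \label{eq:uniform_bound}
        I(f(X'); f(X) + Z) \leq d \log \left( 1 + \frac{1}{2 \varepsilon} \right),
    \end{equation}
    and the two sides are equal if and only if $1/(2\varepsilon) \in \naturals$, $f(X)$ is uniform on the grid $G = \{0, 2\varepsilon, 4\varepsilon, \ldots, 1\}^d$, and $f$ is weakly invariant.
    In addition,
    \begin{equation}
        \label{eq:uniform_divergence}
        \DKL{f(X)}{\uniform([0,1]^d)} \leq I(Z; f(X) + Z) - I(f(X'); f(X) + Z) - d \log (2 \varepsilon).
    \end{equation}
\end{theorem}

This contains Theorem~3.5 of \citet{butakov2025}, where $f(X')$ has a density.
The integrality condition is printed there as $1/\varepsilon \in \naturals$, but the grid in that statement exists only if $1/(2\varepsilon) \in \naturals$.

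\section{Connection to other arguments}
\label{section:other}

Here we set out which parts of the earlier arguments are removed and which are reused.

\paragraph{Entropy decomposition}
\citet{butakov2025} reach the Gaussian theorem through their Theorem~2.1, Lemmas~2.4, 3.1, 3.3, B.1 and~B.2, and Corollary~B.3.
Three parts of that proof disappear here.
First, they compare $Y$ with the Gaussian of the same covariance matrix, and then use subadditivity of entropy, with its equality case, to pass to a diagonal matrix.
We only compute $\expect \|Y\|^2$.
Second, to show that $U$ is a function of $V$, they pass from $I(U;Y \mid V) = 0$ to conditional independence, factor conditional characteristic functions, and invoke a criterion for a distribution to be degenerate.
We get an explicit formula for the function by taking a first moment.
Third, they prove~\eqref{eq:Gaussian_divergence} by bounding the divergence of $Y$ from a Gaussian and transferring the bound to $U$.
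We expand one logarithm.
One idea is kept: the step from $g(V) = U$ to $g(U) = U$ follows their Lemma~3.3, and we prove it again in full.

\paragraph{Channel capacity}
For $V = U$, inequality~\eqref{eq:main} is the well-known bound on mutual information by means of an auxiliary output distribution \citep{topsoe1967, lapidoth2003}.
For general $V$ it could also be deduced from that bound and data processing, so the inequality itself is not new.
That route leaves two equality cases to analyze, one for each term of $\DKL{p}{q} + I(U;Y \mid V)$.
The purpose of~\eqref{eq:two_densities} is to replace them with the single equation $a = b$.
The construction of $b$ amounts to drawing $y$ from $q$ and then drawing $V$ from its posterior given $Y = y$.
Changing a marginal while keeping a conditional distribution is a standard device in the theory of sufficiency \citep{kullback1951}.
In dimension one, \citet{calmon2018} treat the harder question of near-equality in~\eqref{eq:Gaussian_bound} with estimation-theoretic and transportation tools.
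Our argument does not recover their quantitative estimates.

\paragraph{Other analyses of SSRL}
\citet{eysenbach2024} and \citet{eftekhari2025} argue for Gaussian representations from the maximum entropy property.
\citet{mikulasch2026} express alignment and uniformity together as one divergence from a latent model, which is close in spirit to Lemma~\ref{lemma:main}.
These works study other objectives.

\section{Discussion}
\label{section:discussion}

We have proved both distribution matching theorems for noise-injected DIM by applying Gibbs' inequality to one pair of densities.
The proof also shows what each assumption is for:
\begin{enumerate}
    \item Normalization serves to fix expected log-densities. In the Gaussian case, one scalar constraint does this as well as $2d$ coordinatewise ones.
    \item The shape of the noise plays no part in recovering $f(X)$ from $f(X')$. That step only uses its mean.
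    \item The chance that the augmentation leaves the sample unchanged is used only to show that the recovering map $g$ fixes clean embeddings.
\end{enumerate}

\paragraph{Future work}
A trained encoder makes $\DKL{a}{b}$ small but not zero.
It would be useful to know whether the two integrations in our proof lead to sharp stability estimates in high dimension.

\appendix

\section{Complete proofs}
\label{appendix:proofs}

\begin{proof}[Proof of Lemma~\ref{lemma:main}]
    The functions in~\eqref{eq:two_densities} satisfy $\expect a = p(y)$ and $\expect b = q(y)$ for each $y$.
    Hence both are probability densities on $\Omega \times \reals^d$ with respect to $\proba \otimes \, dy$.
    Under $a$, the triple $(U, V, y)$ is distributed as $(U, V, Y)$, so
    \[
        I(V;Y) + \DKL{a}{b}
        = \expect \log \frac{p(Y \mid V)}{p(Y)} + \expect \log \frac{\phi(Z) \, p(Y)}{q(Y) \, p(Y \mid V)}
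        = \expect \log \frac{\phi(Z)}{q(Y)}.
    \]
    Gibbs' inequality gives~\eqref{eq:main} and shows that, in the finite case, equality means $a = b$ almost everywhere.

    Suppose $a = b$ almost everywhere.
    Averaging over $\Omega$ gives $p = q$.
    Multiplying by $y$ and integrating over $\reals^d$ gives, since $\expect Z = 0$,
    \[
        U = \int y \, \phi(y - U) \, dy = \int y \, q(y) \, \frac{p(y \mid V)}{p(y)} \, dy
        \quad \text{almost surely},
    \]
    and the last integral is a function of $V$.
    Conversely, $U = g(V)$ gives $a = p(y \mid V)$, while $p = q$ gives $b = p(y \mid V)$, both almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:Gaussian}]
    \emph{Upper bound.}
    Let $q$ be the density of $\normal(0, (1 + \sigma^2) \identity)$.
    Since $\expect \|Z\|^2 = d \sigma^2$ and $\expect \|Y\|^2 = d (1 + \sigma^2)$,
    \[
        \expect \log \frac{\phi(Z)}{q(Y)}
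        = \frac{d}{2} \log \frac{1 + \sigma^2}{\sigma^2} - \frac{\expect \|Z\|^2}{2 \sigma^2} + \frac{\expect \|Y\|^2}{2 (1 + \sigma^2)}
        = \frac{d}{2} \log \left( 1 + \frac{1}{\sigma^2} \right).
    \]
    Lemma~\ref{lemma:main} gives~\eqref{eq:Gaussian_bound}, with equality if and only if $p = q$ and $U = g(V)$ for some $g$.

    \emph{Equality case.}
    In terms of characteristic functions, $p = q$ says that
    \[
        e^{-\sigma^2 \|t\|^2 / 2} \, \expect e^{i \langle t, U \rangle} = e^{-(1 + \sigma^2) \|t\|^2 / 2}
        \quad \text{for all } t \in \reals^d,
    \]
    that is, $U \sim \normal(0, \identity)$.
    Weak invariance implies $U = g(V)$ by definition.
    Conversely, let $U = g(V)$ almost surely.
    As $X' = X$ forces $V = U$, and $U$ is a function of $X$,
    \[
        0 = \proba \big( g(U) \neq U, \; X' = X \big)
        = \expect \big[ \mathbf{1}_{\{ g(U) \neq U \}} \, \proba(X' = X \mid X) \big].
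    \]
    The conditional probability is positive, so $g(U) = U$ almost surely, and $f$ is weakly invariant.

    \emph{Divergence bound.}
    As $I(V;Y)$ is finite, we may assume $I(Z;Y) < \infty$.
    Then the distribution of $(Z,Y)$ is absolutely continuous with respect to $\phi(z) p(y) \, dz \, dy$, so $U = Y - Z$ has a density $\rho$.
    Given $Z$, the density of $Y$ is $\rho(y - Z)$.
    With $\gamma$ the density of $\normal(0, \identity)$, we get
    \begin{equation}
        \label{eq:three_terms}
        I(Z;Y) = \expect \log \frac{\rho(U)}{p(Y)}
        = \expect \log \frac{\rho(U)}{\gamma(U)} + \expect \log \frac{\gamma(U)}{\phi(Z)} + \expect \log \frac{\phi(Z)}{p(Y)}.
    \end{equation}
    The first term is $\DKL{U}{\normal(0, \identity)}$.
    The second is $d \log \sigma - d/2 + d/2 = d \log \sigma$.
    The third is at least $I(V;Y)$, by Lemma~\ref{lemma:main} with $q = p$.
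    This proves~\eqref{eq:Gaussian_divergence}.
\end{proof}

\section{Supplementary proof for uniform distribution matching}
\label{appendix:uniform}

\begin{proof}[Proof of Theorem~\ref{theorem:uniform}]
    \emph{Upper bound.}
    Let $q$ be the uniform density on $[-\varepsilon, 1 + \varepsilon]^d$.
    Then $\phi(Z)/q(Y) = (1 + 1/(2\varepsilon))^d$ almost surely.
    Lemma~\ref{lemma:main} gives~\eqref{eq:uniform_bound}, with equality if and only if $p = q$ and $U = g(V)$ for some $g$.

    \emph{Equality case.}
    If $1/(2\varepsilon) \in \naturals$, the cubes $u + [-\varepsilon, \varepsilon]^d$ with $u \in G$ tile $[-\varepsilon, 1 + \varepsilon]^d$, so $U \sim \uniform(G)$ gives $p = q$.
    Conversely, let $p = q$.
    The characteristic function of the coordinate $Z_1$ vanishes at $\pi/\varepsilon$, and hence so does that of $Y_1 \sim \uniform([-\varepsilon, 1 + \varepsilon])$.
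    This means $\sin \big( (1/2 + \varepsilon) \pi / \varepsilon \big) = 0$, that is, $1/(2\varepsilon) \in \naturals$.
    The characteristic function of $Z$ is nonzero on a dense set and that of $U$ is continuous, so at most one distribution of $U$ gives $p = q$.
    Thus $U \sim \uniform(G)$.

    It remains to deduce weak invariance from $U = g(V)$ when $U \in G$ almost surely.
    If $\proba(X' = X \mid X) > 0$, this was done in the proof of Theorem~\ref{theorem:Gaussian}.
    If $V$ has a density, it avoids the finite set $G$ almost surely, so we may redefine $g$ to be the identity on $G$.

    \emph{Divergence bound.}
    Repeat the derivation of~\eqref{eq:three_terms} with $\gamma$ the uniform density on $[0,1]^d$.
    The middle term becomes $d \log (2\varepsilon)$, which gives~\eqref{eq:uniform_divergence}.
\end{proof}

\end{document}
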